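\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,graphicx,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{The Optimal Bicriteria Rank Exponent for Tensor Train\\ and Tree Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much extra rank an efficient algorithm needs in order to come within a factor $1+\eps$ of the best rank-$k$ Tensor Train, or tree network, approximation of a tensor $A$ with $q$ modes. Mahankali, Woodruff and Zhang obtained rank $\widetilde O(qk/\eps)$ in $O(q\cdot\nnz(A))$ time plus lower order terms. Cedillo Vayson de Pradenne and Cotler recently obtained rank $O(k/\eps)$ in polynomial time. We show that the linear dependence on $1/\eps$ can be beaten for every $q$. Our algorithm outputs rank
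\[
O\big(k/\eps^{\,1-1/(q-1)}\big),
\]
with an absolute hidden constant, and for Tensor Trains it runs in $O(q\cdot\nnz(A))+n\cdot\poly(qk/\eps)$ time. For three modes the rank is $O(k/\sqrt\eps)$. The same rank bound holds for every tree with $q$ vertices. We also prove that, under the Small-Set Expansion Hypothesis, the bound is optimal for every fixed tree up to a factor polylogarithmic in $1/\eps$. The main new tool is a descent method which produces a tensor whose approximation error and whose distances to low rank, at all scales, are jointly paid for by the optimal rank-$k$ error.
\end{abstract}

\section{Introduction}

Sketching gives a nearly complete answer to low rank approximation of matrices. A rank-$k$ matrix whose Frobenius error is within a factor $1+\eps$ of optimal can be found in time proportional to the number of nonzero entries, plus lower order terms \cite{CW17,Woo14}. Tensors are harder. With three modes, finding the best rank-one approximation is already NP-hard \cite{HL13}. A standard response is a \emph{bicriteria} algorithm, which competes with the best solution of rank $k$ but may output a larger rank $r$ \cite{SWZ19,MWZ22}. Since $r$ governs the cost of storing the output and of computing with it, one wants to know the least $r$ that can be achieved efficiently. We study this question for tree networks.

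\begin{definition}[Tree Network and Its Rank]
Let $\calT$ be a tree with $q\ge2$ vertices. Consider real tensors with one mode, of dimension at most $n$, for each vertex. Deleting an edge $e$ splits the modes into two groups, and $X^{(e)}$ denotes the corresponding matricization of a tensor $X$. The \textbf{rank} of $X$ is $\rk(X)=\max_e\rank X^{(e)}$.

A \textbf{tree network} of bond dimension $r$ has a core $U_v$ at each vertex $v$. This core carries the mode of $v$ and one mode of dimension at most $r$ for each edge at $v$. The network represents the tensor obtained by contracting all edges.
\end{definition}

A tensor has a network of bond dimension $r$ exactly when its rank is at most $r$ \cite{Hac12}. When $\calT$ is a path, this is the \emph{Tensor Train} format \cite{Ose11}, which has $O(qnr^2)$ parameters. Modes of dimension one are allowed, so the Tucker and hierarchical Tucker formats are included as well. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\nnz(A)$ for the number of nonzero entries of $A$.

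\begin{problem}[Bicriteria Tree Network Approximation]\label{prob}
Given $A$, $\calT$, $k\ge1$ and $\eps\in(0,1)$, output a network of bond dimension $r$ for a tensor $B$ with
\[
\|A-B\|\le(1+\eps)\,\OPT_k(A),\qquad\text{where}\quad \OPT_k(A)=\min_{\rk(T)\le k}\|A-T\|.
\]
\end{problem}

The main theorem of Mahankali, Woodruff and Zhang \cite{MWZ22} solves Problem~\ref{prob} in input-sparsity time with $r=O(\frac{qk}{\eps}\log\frac q\delta)$, where $\delta$ is the failure probability. The smallest rank we know of in the literature is $r=k+O(k/\eps)$, due to Cedillo Vayson de Pradenne and Cotler \cite{CC26}. For matrices, on the other hand, $r=k$ suffices. These results leave open what happens between $q=2$ and $q=\infty$, and in particular whether the factor $1/\eps$ is needed as soon as $q=3$.

\subsection{Our Contributions}

We show that the right exponent of $1/\eps$ is $1-1/(q-1)$.

\begin{theorem}[Main Theorem]\label{thm:main}
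Let $\calT$ have $q$ vertices and maximum degree $d$, and let $\delta\in(0,1)$. There is an algorithm which, with probability at least $1-\delta$, solves Problem~\ref{prob} with
\[
r=O\big(k/\eps^{\,1-1/(q-1)}\big).
\]
The hidden constant is absolute. The algorithm makes one pass over the nonzero entries of $A$ and runs in time $O(q\cdot\nnz(A))+n\cdot(\frac{qk}{\eps\delta})^{O(d)}$. For Tensor Trains the time is $O(q\cdot\nnz(A))+n\cdot\poly(\frac{qk}{\eps\delta})$.
\end{theorem}

Thus the rank is $O(k/\eps^{1/2})$ for three modes, $O(k/\eps^{2/3})$ for four modes, and never more than $O(k/\eps)$. The time bound is the one in \cite{MWZ22}. Randomness is used only to compress the input. If the input is already a network, the algorithm is deterministic.

\begin{theorem}[Deterministic Rounding]\label{thm:round}
If $A$ is given as a network of bond dimension $M$, then Problem~\ref{prob} can be solved deterministically with $r=O(k/\eps^{\,1-1/(q-1)})$ in time $n\cdot(qkM/\eps)^{O(d)}$.
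\end{theorem}

As a consequence, bond dimension $M$ can be reduced to $O(k^{1/(q-1)}M^{1-1/(q-1)})$ with error at most $\OPT_k(A)$, with no $1+\eps$ factor (Corollary~\ref{cor:lossless}).

\begin{remark}
Running times count arithmetic operations on reals and on words of logarithmic length. As usual, we charge $O(ab\min(a,b))$ for the SVD of an $a\times b$ matrix. We do not optimize constants or the degree of the polynomials.
\end{remark}

\subsubsection{Bicriteria Algorithm for Tensor Trains and Tree Networks}

Table~\ref{tab} compares Theorem~\ref{thm:main} with earlier guarantees. From now on $m=q-1$ is the number of edges of $\calT$.

\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Work & Running Time & Approximation Factor & Rank\\ \hline
\cite{Ose11} & $n^{O(q)}$ & $\sqrt{q-1}$ & $k$\\ \hline
\cite{HSW17} & $O(qk^2\nnz(A)+qk^3n)$ & $O(\sqrt q)$ & $O(k)$\\ \hline
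\cite{MWZ22} & $O(q\cdot\nnz(A))+n\cdot\poly(qk/\eps)$ & $1+\eps$ & $O(qk\log(q)/\eps)$\\ \hline
\cite{CC26} & polynomial in the size of a network for $A$ & $1+\eps$ & $O(k/\eps)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & $O(q\cdot\nnz(A))+n\cdot\poly(qk/\eps)$ & $1+\eps$ & $O(k/\eps^{1-1/(q-1)})$\\ \hline
\end{tabular}}
\caption{Tensor Train approximation with constant success probability.}\label{tab}
\end{table}

\paragraph{A Penalty for All Scales.}
We first look for a tensor $Y$, which may have large rank, and a number $\Psi\ge0$ with two properties. First, $\|A-Y\|^2+\Psi\le(1+O(\eps))\OPT_k(A)^2$. Second, for every power of two $\lambda=O(1/\eps)$, the tensor $Y$ is within squared distance $O(\Psi/\lambda)$ of a known tensor of rank $\lambda k$. So if $Y$ is hard to compress, then it beats the optimum by a corresponding margin. We define $\Psi$ through the shrinking sweep of \cite{CC26}, run at every scale. We do not know the resulting objective to be convex. However, we show that it satisfies a subgradient inequality \emph{toward every tensor of rank $k$}, and this is all that the analysis of subgradient descent needs.

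\paragraph{Spending the Margin.}
We write the finest approximation of $Y$ as a telescoping sum over the scales. The term at scale $\lambda$ has rank $O(\lambda k)$ and squared norm $O(\Psi/\lambda)$. We show that the rank of any term can be divided by $b$, at the price of $b^m$ times its squared norm. The margin $\Psi$ therefore pays for $b\approx\lambda^{1/m}$, which leaves rank about $k\lambda^{1-1/m}$. These ranks grow geometrically, and the largest scale $\lambda\approx1/\eps$ dominates.

\paragraph{Input Sparsity.}
To obtain Theorem~\ref{thm:main} we replace $A$ by a two-sided sketch of the type used in \cite{KVV23,BV24}, built from Countsketch matrices. We show that this changes inner products with low rank tensors very little, and increases the optimum by at most a constant factor. Hence the sketch size affects the running time but not the final rank.

\subsubsection{Hardness}

The exponent in Theorem~\ref{thm:main} cannot be lowered for any tree, assuming the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer \cite{RS10}.

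\begin{theorem}\label{thm:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ with the following property. Fix any tree with $q\ge3$ vertices and any $\eps>0$ that is sufficiently small in terms of $q$. Then no randomized polynomial-time algorithm, given $k$ and a dense rational tensor $A$, solves Problem~\ref{prob} with probability at least $2/3$ and
\[
r\le\frac{k}{\eps^{\,1-1/(q-1)}\,\ln^{Cq}(1/\eps)}.
\]
\end{theorem}

\paragraph{Techniques.}
We label the $m$ edges of $\calT$ by a random walk on a graph, and let $A$ contain the square roots of the probabilities of the labelings. A low rank approximation then amounts to choosing a small set of allowed labels for each edge. A non-expanding set of measure about $\eps$ captures all $m$ labels with probability about $\eps$. In a small-set expander the labels behave as if they were independent, and sets of measure about $\eps^{1/m}$ are needed to do as well. The ratio of the two measures is the lower bound.

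\subsection{Comparison to Prior Work}

The two closest works are \cite{MWZ22} and \cite{CC26}.
\begin{enumerate}
\item Compared with \cite{MWZ22}, we keep the running time and reduce the rank by a factor of order $q\log(q/\delta)\cdot\eps^{-1/(q-1)}$.
\item In \cite{CC26}, the squared singular values are shrunk at each edge, as in Frequent Directions \cite{Lib13}. This gives squared error ratio $(r+1)/(r+1-k)$ at rank $r$, for any number of modes. The sweep, and the removal of the factor $q$ from the rank, are their contributions. Our Lemma~\ref{lem:shrink} recasts their analysis in the form we need. We reduce their rank by a factor of order $\eps^{-1/(q-1)}$, which is polynomial in $1/\eps$ for every fixed $q$. When $q=\Omega(\log(1/\eps))$ the two ranks have the same order, their constant is smaller, and our gain is the input-sparsity running time.
\item Output rank exactly $k$ is possible in time exponential in $\poly(k/\eps)$ for fixed $q$ \cite{SWZ19,MWZ22}; see also \cite{CC26}. Our running time is polynomial in $k$ and $1/\eps$. In Theorem~\ref{thm:hard}, $k$ grows with the input, as these algorithms show it must.
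\end{enumerate}

\appendix
\section*{Table of Contents for the Appendices}
\begin{itemize}
\item Section~\ref{sec:prelim} collects facts about tree networks and Countsketch.
\item Section~\ref{sec:alg} proves Theorems~\ref{thm:round} and~\ref{thm:main}.
\item Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.
\item Section~\ref{sec:related} covers further related work.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Tree Networks}

Root $\calT$ at a leaf. Number the edges $1,\dots,m$ so that every edge comes after all edges below it. Let $\calT_e$ be the component of $\calT-e$ that does not contain the root. The rows of $X^{(e)}$ are indexed by the modes in $\calT_e$. An \emph{$e$-operator} is a square matrix acting on these modes, extended by the identity on the others. In other words, it multiplies $X^{(e)}$ on the left.

The tensors of rank at most $k$ form a closed set, so $\OPT_k(A)$ is attained. Rank is subadditive. For matrices we will use
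\begin{equation}\label{eq:holder}
|\ip XY|\le\|X\|_2\,\sqrt{\rank Y}\,\|Y\|,
\end{equation}
which follows from the duality of the spectral and nuclear norms.

\begin{lemma}[Operations That Do Not Increase Rank]\label{lem:rank}
\leavevmode
\begin{enumerate}
\item[(a)] If $f\le e$, applying an $f$-operator to $X$ does not increase $\rank X^{(e)}$.
\item[(b)] Rescaling or deleting terms of an SVD of $X^{(e)}$ does not increase $\rank X^{(f)}$ for any edge $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\calT_f$ is contained in $\calT_e$ or disjoint from it, so the operator multiplies $X^{(e)}$ on one side. In (b), the operation can be written as a left multiplication of $X^{(e)}$, and also as a right multiplication. One of the two sides of $e$ is contained in a side of $f$. So one of these two descriptions multiplies $X^{(f)}$ on one side.
\end{proof}

For networks of bond dimension $M\ge2$, the following standard operations take $qnM^{O(d)}$ time \cite{Gra10,Ose11,Hac12}: addition, inner products, reduction of the bond dimensions to the true ranks, and the SVD of any $X^{(e)}$. The singular vectors are returned as networks of bond dimension $M$ on the two sides of $e$.

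\subsection{Sketching Tools}

A Countsketch matrix $S$ with $s$ rows has one random sign in each column, placed in a random row. It satisfies
\begin{equation}\label{eq:amm}
\E\|X^TS^TSY-X^TY\|^2\le\tfrac2s\|X\|^2\|Y\|^2
\end{equation}
for all fixed matrices $X,Y$, and four-wise independence of the columns suffices for this \cite{CW17,Woo14}. The following consequence is standard.

\begin{lemma}[Sketched Regression]\label{lem:reg}
Let $Q$ have at most $h$ columns, which are orthonormal. Let $X$ be a fixed matrix and $\zeta,\delta'\in(0,1)$. If $s\ge16h^2/(\zeta^2\delta')$, then with probability at least $1-\delta'$ the matrix $SQ$ has full column rank and
\[
\|(SQ)^\dagger SX-Q^TX\|\le\zeta\|(I-QQ^T)X\|.
\]
\end{lemma}
\begin{proof}
Put $Y=(I-QQ^T)X$. By \eqref{eq:amm} and Markov's inequality, each of the bounds $\|Q^TS^TSQ-I\|\le\frac12$ and $\|Q^TS^TSY\|\le\frac\zeta2\|Y\|$ fails with probability at most $\delta'/2$. When both hold, use
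$(SQ)^\dagger SX-Q^TX=(Q^TS^TSQ)^{-1}Q^TS^TSY$.
\end{proof}

\section{Approximation Algorithm for Tree Networks}\label{sec:alg}

\subsection{Warm-up: The Shrinking Sweep}

Algorithm~\ref{alg:shrink} is the sweep of \cite{CC26}, written with operators.

\begin{algorithm}[h]
\caption{$\textsc{Shrink}(Y,\lambda)$, for an integer $\lambda\ge2$.}\label{alg:shrink}
\begin{algorithmic}
\State $Z\gets Y$
\For{$e=1,\dots,m$}
\State Compute an SVD $Z^{(e)}=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$
\State $\theta_e\gets\sigma_{\lambda k}$, or $0$ if there are fewer than $\lambda k$ singular values
\State $K_e\gets\sum_{i:\sigma_i>\theta_e}\sqrt{1-\theta_e^2/\sigma_i^2}\;u_iu_i^T$, regarded as an $e$-operator
\State $Z\gets K_eZ$
\EndFor
\State \Return $C=K_1K_2\cdots K_mZ$ and $\Delta=\|Y\|^2-\|Z\|^2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shrink}
The output of $\textsc{Shrink}(Y,\lambda)$ satisfies $\rk(C)\le\lambda k$ and $\|Y-C\|^2\le\Delta$. Moreover, for every $T$ with $\rk(T)\le k$,
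\begin{equation}\label{eq:key}
\|T-Y\|^2\ \ge\ (\lambda-1)\big(\Delta+2\ip{Y-C}{T-Y}\big).
\end{equation}
If $Y$ has bond dimension $M$, the running time is $n\cdot(qM)^{O(d)}$.
\end{lemma}
\begin{proof}
Any tensor in the range of $K_e$ has rank at most $\lambda k$ at $e$. By Lemma~\ref{lem:rank}(a), this remains true after applying $K_1\cdots K_{e-1}$. Hence $\rk(C)\le\lambda k$.

Each $K_e$ is a symmetric contraction. Put $K=K_m\cdots K_1$ and $W=I-K^TK$, and write $\|X\|_W^2=\ip X{WX}$. Then $0\preceq W\preceq I$, $Y-C=WY$ and $\Delta=\|Y\|_W^2$. Since $W^2\preceq W$, we get $\|Y-C\|^2\le\Delta$.

Let $E_e=(I-K_e^2)^{1/2}K_{e-1}\cdots K_1$. By telescoping, $W=\sum_eE_e^TE_e$. The singular values of $(E_eY)^{(e)}$ are $\min(\sigma_i,\theta_e)$, where the $\sigma_i$ are those computed in step $e$. Its spectral norm is therefore at most $\theta_e$, and $\|E_eY\|^2\ge\lambda k\theta_e^2$. By Lemma~\ref{lem:rank}(a), $(E_eT)^{(e)}$ has rank at most $k$. So \eqref{eq:holder} gives
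\[
2\lambda\ip{E_eY}{E_eT}\le2\lambda\theta_e\sqrt k\,\|E_eT\|\le2\sqrt\lambda\,\|E_eY\|\,\|E_eT\|\le\lambda\|E_eY\|^2+\|E_eT\|^2.
\]
Summing over $e$ yields $\|T\|_W^2\ge2\lambda\ip{WY}T-\lambda\Delta$. Consequently
\[
\|T-Y\|^2\ge\|T\|_W^2-2\ip{WY}T+\Delta\ge(\lambda-1)\big(2\ip{WY}T-\Delta\big).
\]
This is \eqref{eq:key}, because $\ip{WY}Y=\Delta$.

For the running time, $Z$ always has rank at most $M$ by Lemma~\ref{lem:rank}(b). We store $K_e$ through the network for the vectors $u_i$. To apply $K_e$ to another network, contract the part of that network below $e$ against the $u_i$, which gives a matrix of size at most $M\times M$. Then replace that part by the network for the $u_i$, and absorb this matrix and the coefficients of $K_e$ into a core at $e$. All bond dimensions stay at most $M$.
\end{proof}

\subsection{Descent with a Penalty for All Scales}

Let $\Lambda=2^L$ be the least power of two with $\Lambda\ge1+2/\eps$. Then $4\le\Lambda\le6/\eps$. For a tensor $Y$ and $1\le j\le L$, let $(C_j(Y),\Delta_j(Y))=\textsc{Shrink}(Y,2^j)$, with ties in the SVDs resolved by any fixed rule. Define
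\[
\Psi(Y)=\max_{1\le j\le L}(2^j-1)\Delta_j(Y),\qquad F(Y)=\|A-Y\|^2+\Psi(Y).
\]
By Lemma~\ref{lem:shrink},
\begin{equation}\label{eq:scales}
\rk(C_j(Y))\le2^jk\quad\text{and}\quad\|Y-C_j(Y)\|^2\le\frac{\Psi(Y)}{2^j-1}\qquad(1\le j\le L).
\end{equation}

\begin{algorithm}[h]
\caption{$\textsc{Descend}(A)$.}\label{alg:descend}
\begin{algorithmic}
\State $Y_0\gets A$
\For{$t=0,\dots,\Lambda^3-1$}
\State $j\gets$ an index attaining the maximum in $\Psi(Y_t)$
\State $g_t\gets Y_t-A+(2^j-1)\big(Y_t-C_j(Y_t)\big)$
\State $Y_{t+1}\gets Y_t-\Lambda^{-2}g_t$
\EndFor
\State \Return the tensor $Y$ among $Y_0,\dots,Y_{\Lambda^3-1}$ with the least value of $F$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descend}
The output of Algorithm~\ref{alg:descend} satisfies $F(Y)\le\frac{\Lambda+1}{\Lambda-1}\OPT_k(A)^2$. Every iterate has rank at most $\rk(A)+\Lambda^4k$.
\end{lemma}
\begin{proof}
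Let $T$ be an optimal tensor of rank at most $k$, and write $\OPT=\|A-T\|$. Fix $t$, and let $\lambda=2^j$ be the scale chosen in step $t$. By \eqref{eq:key},
\begin{align*}
\OPT^2&=\|A-Y_t\|^2+2\ip{Y_t-A}{T-Y_t}+\|T-Y_t\|^2\\
&\ge F(Y_t)+2\ip{g_t}{T-Y_t}.
\end{align*}
By \eqref{eq:scales} and the Cauchy--Schwarz inequality,
\[
\|g_t\|^2\le\big(\|A-Y_t\|+\sqrt{\lambda-1}\sqrt{\Psi(Y_t)}\big)^2\le\lambda F(Y_t)\le\Lambda F(Y_t).
\]
Together these give
\begin{align*}
\|Y_{t+1}-T\|^2&=\|Y_t-T\|^2-2\Lambda^{-2}\ip{g_t}{Y_t-T}+\Lambda^{-4}\|g_t\|^2\\
&\le\|Y_t-T\|^2-\Lambda^{-2}\big((1-\Lambda^{-1})F(Y_t)-\OPT^2\big).
\end{align*}
Sum over the $\Lambda^3$ steps and use $\|Y_0-T\|=\OPT$. We obtain
$\Lambda\big((1-\Lambda^{-1})F(Y)-\OPT^2\big)\le\OPT^2$,
which is the first claim. For the second, $Y_t$ is a linear combination of $A$ and $t$ tensors of rank at most $\Lambda k$.
\end{proof}

\subsection{Bicriteria $(1+\eps)$ Rounding of a Tree Network}

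The next lemma is the only place where the number of edges enters the rank.

\begin{lemma}[Dividing the Rank]\label{lem:split}
Let $b,s\ge1$ be integers, and let $R,D$ be networks of bond dimension $M$ with $\rk(D)\le bs$. In time $n\cdot(qM)^{O(d)}$ one can find $D'$ with $\rk(D')\le s$ and
\[
\|R-D'\|^2\le\|R-D\|^2+(b^m-1)\|D\|^2.
\]
\end{lemma}
\begin{proof}
If $D=0$, take $D'=0$. For $X\ne0$ put $\gamma(X)=\ip RX^2/\|X\|^2$. Start with $X=D$ and visit the edges one by one. At edge $e$, split the nonzero terms of an SVD of $X^{(e)}$ into at most $b$ nonempty groups of at most $s$ terms. This writes $X=\sum_iX_i$ with the $X_i$ mutually orthogonal. By Cauchy--Schwarz,
\[
\ip RX^2\le\Big(\sum_i\|X_i\|^2\Big)\Big(\sum_i\gamma(X_i)\Big)=\|X\|^2\sum_i\gamma(X_i).
\]
So some $X_i$ has $\gamma(X_i)\ge\gamma(X)/b$. Replace $X$ by it. The rank at $e$ is now at most $s$, and no other rank has increased, by Lemma~\ref{lem:rank}(b).

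At the end $\rk(X)\le s$ and $\gamma(X)\ge b^{-m}\gamma(D)$. Let $D'$ be the orthogonal projection of $R$ onto the line spanned by $X$. Then
\[
\|R-D'\|^2=\|R\|^2-\gamma(X)\le\|R\|^2-\frac{\ip RD^2}{b^m\|D\|^2}\le\|R\|^2-2\ip RD+b^m\|D\|^2,
\]
where the last step uses $x^2/y\ge2x-y$ for $y>0$.
\end{proof}

\begin{algorithm}[h]
\caption{Rounding a network $A$ to rank $O(k/\eps^{1-1/m})$, for $m\ge2$.}\label{alg:round}
\begin{algorithmic}
\State $Y\gets\textsc{Descend}(A)$, and $C_j\gets C_j(Y)$ for $j=1,\dots,L$
\State $B\gets C_L$
\For{$j=2,\dots,L$}
\State $D_j\gets C_j-C_{j-1}$, \quad $w_j\gets(L-j+2)^{-2}$
\State $b_j\gets\max\{1,\lfloor(w_j2^j/20)^{1/m}\rfloor\}$, \quad $s_j\gets\lceil2^{j+1}k/b_j\rceil$
\State $D_j'\gets$ the output of Lemma~\ref{lem:split} for $R=A-B+D_j$, $D=D_j$, $b=b_j$, $s=s_j$
\State $B\gets B-D_j+D_j'$
\EndFor
\State \Return $B=C_1+\sum_{j=2}^LD_j'$
\end{algorithmic}
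\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $m=1$, the truncated SVD gives an optimal solution of rank $k$. For $m\ge2$ we run Algorithm~\ref{alg:round}. Write $\Psi=\Psi(Y)$.

\paragraph{Part 1: Error.}
By \eqref{eq:scales} and Cauchy--Schwarz, the initial value of $B$ satisfies
\begin{equation}\label{eq:init}
\|A-C_L\|^2\le\Big(\|A-Y\|+\sqrt{\tfrac{\Psi}{\Lambda-1}}\Big)^2\le\Big(1+\frac2{\Lambda-1}\Big)\Big(\|A-Y\|^2+\frac\Psi2\Big).
\end{equation}
For $j\ge2$ we have $2^j-1\ge\frac34\cdot2^j$ and $2^{j-1}-1\ge\frac14\cdot2^j$. So \eqref{eq:scales} also gives
\[
\|D_j\|^2\le\Big(\frac2{\sqrt3}+2\Big)^2\frac\Psi{2^j}\le\frac{10\Psi}{2^j},\qquad\rk(D_j)\le2^{j+1}k\le b_js_j.
\]
Thus Lemma~\ref{lem:split} applies. In step $j$, the residual $A-B$ changes from $R-D_j$ to $R-D_j'$. Since $b_j^m-1\le w_j2^j/20$, its squared norm grows by at most $w_j\Psi/2$. Also $\sum_jw_j\le\sum_{i\ge2}i^{-2}<1$, so the total growth is at most $\Psi/2$. Adding this to \eqref{eq:init} and using Lemma~\ref{lem:descend},
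\[
\|A-B\|^2\le\frac{\Lambda+1}{\Lambda-1}F(Y)\le\Big(\frac{\Lambda+1}{\Lambda-1}\Big)^2\OPT_k(A)^2\le(1+\eps)^2\OPT_k(A)^2.
\]

\paragraph{Part 2: Rank.}
We have $\frac12(w_j2^j/20)^{1/m}\le b_j\le2^j$. Put $i=L-j$. Since $1/m\le\frac12\le1-1/m$,
\[
s_j\le\frac{2^{j+2}k}{b_j}\le8k\,2^{j(1-1/m)}\Big(\frac{20}{w_j}\Big)^{1/m}\le36k\,\Lambda^{1-1/m}\,(i+2)\,2^{-i/2}.
\]
The series $\sum_{i\ge0}(i+2)2^{-i/2}$ converges. Therefore
\[
\rk(B)\le2k+\sum_js_j=O(k\Lambda^{1-1/m})=O(k/\eps^{1-1/m}),
\]
with an absolute constant.

\paragraph{Part 3: Running Time.}
There are $O(\Lambda^3L)$ calls to \textsc{Shrink} and fewer than $L$ uses of Lemma~\ref{lem:split}. We reduce bond dimensions to the true ranks after each addition. All networks then have bond dimension $O(M+\Lambda^4k)$, and the total time is $n\cdot(qkM/\eps)^{O(d)}$.
\end{proof}

\begin{corollary}[Rounding without Loss]\label{cor:lossless}
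Given a network $A$ of bond dimension $M\ge k$, one can deterministically find $B$ with $\rk(B)=O(k^{1/m}M^{1-1/m})$ and $\|A-B\|\le\OPT_k(A)$, in time $n\cdot(qM)^{O(d)}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:round} with $\eps=k/(2M)$ gives $B_0$ of rank $O(k^{1/m}M^{1-1/m})$. The residual $R=A-B_0$ has rank $O(M)$. Apply Lemma~\ref{lem:split} with $b=\lfloor(M/k)^{1/m}\rfloor$, $D=b^{-m}R$ and $s=O(M/b)$. Then $B=B_0+D'$ has the required rank, and
\[
\|A-B\|^2\le(1-b^{-m})\|R\|^2\le(1-2\eps)(1+\eps)^2\OPT_k(A)^2\le\OPT_k(A)^2.\qedhere
\]
\end{proof}

\subsection{Input-Sparsity Running Time}

In this subsection, fix an optimal $T$ of rank at most $k$ and write $\OPT=\|A-T\|$.

\begin{lemma}[Input Sparsity Reduction]\label{lem:sketch}
Let $\rho\ge k$. In one pass and in time $O(q\cdot\nnz(A))+n\cdot(\frac{q\rho}{\eps\delta})^{O(d)}$, one can compute a network $\widetilde A$ of bond dimension $\poly(\frac{q\rho}{\eps\delta})$ such that, with probability at least $1-\delta$,
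\begin{enumerate}
\item[(a)] $|\ip{A-\widetilde A}X|\le0.06\,\eps\,\OPT\,\|X\|$ for all $X$ with $\rk(X)\le\rho$, and
\item[(b)] $\|\widetilde A-T\|\le1.1\,\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\zeta=\eps/(100m^2\sqrt\rho)$, $\delta'=\delta/(4m)$ and $h=k+\lceil\zeta^{-2}\rceil$. Let $t$ and $s$ be the least powers of two with $t\ge16h^2/(\zeta^2\delta')$ and $s\ge16t^2/(\zeta^2\delta')$. For each edge $e$, draw independent Countsketch matrices $R_e$ with $t$ rows and $S_e$ with $s$ rows. Define
\[
Z_e=A^{(e)}R_e^T,\qquad L_e=Z_e(S_eZ_e)^\dagger,\qquad P_e=L_eS_e,
\]
and let $\Pi_e$ be the orthogonal projection onto the column span of $Z_e$. Both $P_e$ and $\Pi_e$ are $e$-operators. Put
\[
\widetilde A=P_1P_2\cdots P_mA,\qquad\bar A=\Pi_1\Pi_2\cdots\Pi_mA.
\]
The tensor $\bar A$ is used only in the analysis.

\paragraph{Part 1: Computing $\widetilde A$.}
Let $v$ be a vertex with parent edge $e$ and child edges $f_1,\dots,f_c$. Define its core by
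\[
U_v=\big[(I\otimes S_{f_1}\otimes\dots\otimes S_{f_c})A^{(e)}R_e^T\big]\,\big[S_eA^{(e)}R_e^T\big]^\dagger,
\]
where $I$ acts on the mode of $v$. The core at the root is $S_mA^{(m)}$.

We check that these cores represent $\widetilde A$. Let $\widehat L_e=(\prod_fP_f)L_e$, with the product over the edges strictly below $e$ in increasing order. Operators on disjoint subtrees commute, so this product equals $I\otimes\widehat L_{f_1}S_{f_1}\otimes\dots\otimes\widehat L_{f_c}S_{f_c}$. Hence $\widehat L_e=(I\otimes\widehat L_{f_1}\otimes\dots\otimes\widehat L_{f_c})U_v$. By induction, $\widehat L_e$ is the contraction of the cores in $\calT_e$. Finally, $\widetilde A^{(m)}=\widehat L_mS_mA^{(m)}$.

Each nonzero entry of $A$ contributes to one entry of each bracketed matrix and of the root core. Given its $2m$ hash values and signs, all these updates take $O(q)$ time, since the degrees in $\calT$ sum to $2m$.

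The hash values also take $O(q)$ time in total. Take a field of characteristic two and size $\Theta(n+s+m\nnz(A)^2/\delta)$, with a large enough constant. Identify the indices of each mode with distinct field elements, and draw a uniform field element $a_v$ for each vertex. At edge $e$, give the entry with index $(i_v)_v$ the row key $\sum_{v\in\calT_e}a_vi_v$ and the column key $\sum_{v\notin\calT_e}a_vi_v$. One traversal of the tree computes all keys. With probability at least $1-\delta/2$, in every $A^{(e)}$ the nonzero rows have distinct keys and so do the nonzero columns. We apply four-wise independent hash functions to the keys. The remaining columns of $S_e$ and $R_e$ do not affect the cores, so we may regard them as drawn independently. The pseudoinverses and products take $n\cdot(qs)^{O(d)}$ time.

\paragraph{Part 2: The Projections $\Pi_e$.}
Let $\sigma_i$ be the singular values of $A^{(e)}$. Let $Q$ contain the top $h$ right singular vectors, or all of them if there are fewer. Since $\rank T^{(e)}\le k$, we have $\sum_{i>k}\sigma_i^2\le\OPT^2$. So $A^{(e)}(I-QQ^T)$ has Frobenius norm at most $\OPT$ and spectral norm at most $\OPT/\sqrt{h-k}\le\zeta\,\OPT$.

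Apply Lemma~\ref{lem:reg} to $R_e$, $Q$ and $X=(A^{(e)})^T$. With probability at least $1-\delta'$, the matrix $Z_e((R_eQ)^\dagger)^TQ^T$ is within Frobenius distance $\zeta\,\OPT$ of $A^{(e)}QQ^T$. This matrix is annihilated by $I-\Pi_e$. Therefore
\begin{equation}\label{eq:range}
\|(I-\Pi_e)A\|\le2\,\OPT,\qquad\|(I-\Pi_e)A^{(e)}\|_2\le2\zeta\,\OPT.
\end{equation}

\paragraph{Part 3: Comparing $\widetilde A$ with $\bar A$.}
Let $A_{m+1}=A$ and $A_e=P_eA_{e+1}$, and put $N_e=(P_e-\Pi_e)A_{e+1}$. Now let $Q$ be an orthonormal basis for the column span of $Z_e$. If $S_eQ$ has full column rank, then $P_e=Q(S_eQ)^\dagger S_e$. The pair $(Q,A_{e+1})$ is independent of $S_e$. So Lemma~\ref{lem:reg} gives, with probability at least $1-\delta'$,
\[
\|N_e\|\le\zeta\|(I-\Pi_e)A_{e+1}\|.
\]
Assume from now on that all the events above hold. Their total failure probability is at most $\delta/2+2m\delta'=\delta$.

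Put $\beta_e=\|A_{e+1}-A\|+2\,\OPT$. By \eqref{eq:range}, $\|N_e\|\le\zeta\beta_e$. From
\[
A_e-A=\Pi_e(A_{e+1}-A)-(I-\Pi_e)A+N_e
\]
we get $\|A_e-A\|\le(1+\zeta)\beta_e$. Starting from $\beta_m=2\,\OPT$, induction gives $\beta_e\le2m(1+\zeta)^m\OPT\le4m\,\OPT$. Since $\widetilde A-\bar A=\sum_e\Pi_1\cdots\Pi_{e-1}N_e$,
\begin{equation}\label{eq:close}
\|\widetilde A-\bar A\|\le4m^2\zeta\,\OPT\le0.04\,\eps\,\OPT.
\end{equation}

\paragraph{Part 4: Comparing $\bar A$ with $A$.}
We have $A-\bar A=\sum_e\Pi_1\cdots\Pi_{e-1}(I-\Pi_e)A$. For a tensor $X$, put $X_e=(I-\Pi_e)\Pi_{e-1}\cdots\Pi_1X$. By Lemma~\ref{lem:rank}(a), $X_e$ has rank at most $\rk(X)$ at $e$. So \eqref{eq:holder} and \eqref{eq:range} give
\begin{equation}\label{eq:weak}
|\ip{A-\bar A}X|=\Big|\sum_e\ip{(I-\Pi_e)A}{X_e}\Big|\le2\zeta\,\OPT\sqrt{\rk(X)}\sum_e\|X_e\|.
\end{equation}
As $\|X_e\|\le\|X\|$, the right side is at most $0.02\,\eps\,\OPT\|X\|$ when $\rk(X)\le\rho$. With \eqref{eq:close} this proves (a).

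For $X=T$ there is a better bound on $\|X_e\|$. By telescoping and \eqref{eq:range}, $\|\Pi_{e-1}\cdots\Pi_1A-A\|\le2(e-1)\OPT$. Hence
\[
\|T_e\|\le\|T-A\|+\|\Pi_{e-1}\cdots\Pi_1A-A\|+\|(I-\Pi_e)A\|\le3m\,\OPT.
\]
Using $\|\bar A\|\le\|A\|$ and then \eqref{eq:weak},
\[
\|\bar A-T\|^2\le\|A-T\|^2+2\ip{A-\bar A}T\le(1+12m^2\zeta\sqrt k)\OPT^2\le1.12\,\OPT^2.
\]
With \eqref{eq:close} this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=O(k/\eps^{1-1/m})$ be the rank bound of Theorem~\ref{thm:round} for accuracy $\eps/4$. It does not depend on the bond dimension of the input. Compute $\widetilde A$ by Lemma~\ref{lem:sketch} with $\rho=r+k$. Then apply Theorem~\ref{thm:round} to $\widetilde A$ with accuracy $\eps/4$, obtaining $B$. The rank and running time are as claimed.

We have $\|\widetilde A-B\|\le(1+\eps/4)\|\widetilde A-T\|$. By Lemma~\ref{lem:sketch}(b), it follows that
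\[
\|\widetilde A-B\|^2-\|\widetilde A-T\|^2\le\eps\,\OPT^2\qquad\text{and}\qquad\|T-B\|\le3\,\OPT.
\]
Since $\rk(T-B)\le\rho$, Lemma~\ref{lem:sketch}(a) now gives
\begin{align*}
\|A-B\|^2-\OPT^2&=\|\widetilde A-B\|^2-\|\widetilde A-T\|^2+2\ip{A-\widetilde A}{T-B}\\
&\le(\eps+0.36\,\eps)\OPT^2.
\end{align*}
Hence $\|A-B\|\le(1+\eps)\OPT$.
\end{proof}

\section{Hardness of Improving the Exponent}\label{sec:hard}

\subsection{Preliminaries on Small-Set Expansion}

We identify a weighted undirected graph on a vertex set $V$ with its random walk operator $G$. Let $\mu$ be the distribution proportional to the weighted degrees. For functions on $V$, the symbols $\E f$, $\ip fg_\mu$ and $\|f\|_\mu$ refer to $\mu$. Let $(x,y)$ be a random edge, that is, $x\sim\mu$ and $y\sim G(x,\cdot)$. The expansion of a set $S$ is $\Phi(S)=\Pr[y\notin S\mid x\in S]$.

SSEH \cite{RS10} asserts that for every $\eta>0$ there is $\beta>0$ for which it is NP-hard to distinguish graphs in which some set of measure $\beta$ has expansion at most $\eta$ from graphs in which all such sets have expansion at least $1-\eta$.

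Let $X,Y$ be standard Gaussians with correlation $\rho$. Define $\Phi_\rho(\beta)=\Pr[Y<z\mid X\ge z]$, where $\Pr[X\ge z]=\beta$. We use the following result of Raghavendra, Steurer and Tulsiani.

\begin{theorem}[Theorem 3.5 of \cite{RST12}]\label{thm:rst}
Assume SSEH. For every positive integer $Q$ and all $\alpha,\xi>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some set $S$ has $\mu(S)=1/Q$ and $\Phi(S)\le\alpha+o(\alpha)$.
\item \textsc{No}: every nonempty set $S$ has $\Phi(S)\ge\Phi_{1-\alpha/2}(\mu(S))-\xi/\mu(S)$.
\end{itemize}
\end{theorem}

We will choose $\alpha$ after $Q$, small enough that $\alpha+o(\alpha)\le2\alpha$. Let $\bar G=(I+G)/2$ be the lazy walk. The next lemma shows that in the \textsc{No} case this walk quickly spreads out bounded functions. Its proof follows the spectral profile method \cite{GMT06}.

\begin{lemma}\label{lem:smooth}
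There is an absolute constant $J_0\ge64$ with the following property. Let $0<a_0\le1/64$ and $0<\alpha\le1/\ln(1/a_0)$, and set
\[
\xi=\sqrt\alpha\,a_0^2/60,\qquad t=\lceil28800\,\alpha^{-1}\ln\ln(1/a_0)\rceil.
\]
In the \textsc{No} case, if $a\ge a_0$ and $f:V\to[0,1]$ has $\E f\le a$, then $\|\bar G^tf\|_\mu^2\le J_0a^2$.
\end{lemma}
\begin{proof}
We first estimate the Gaussian profile for $\rho=1-\alpha/2$. Write $Y=\rho X+\tau X'$, where $X'$ is an independent standard Gaussian and $\tau=\sqrt{1-\rho^2}\ge\sqrt{\alpha/2}$. If $\beta$ is at most a suitable absolute constant $\beta_0$, then the threshold satisfies $z\ge\sqrt{\ln(1/\beta)}$. Comparing densities gives $\Pr[X\ge z+\tau\mid X\ge z]\le e^{-z\tau}$. If $z\le X<z+\tau$ and $X'<-1$, then $Y<z$. Hence
\begin{equation}\label{eq:gauss}
\Phi_\rho(\beta)\ge\tfrac17(1-e^{-z\tau})\ge\tfrac1{20}\min\big\{1,\sqrt{\alpha\ln(1/\beta)}\big\}\qquad(\beta\le\beta_0).
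\end{equation}

Let $J_0=\max\{64,\beta_0^{-2}\}$. Consider $g=\bar G^if$, which takes values in $[0,1]$ and has mean at most $a$. Define $J$ by $\|g\|_\mu^2=Ja^2$. Then $J\le1/a_0$, and $J$ does not increase with $i$.

Suppose $J\ge J_0$, and let $w=\max\{g-Ja/4,0\}$. By Markov's inequality, the support of $w$ has measure at most $4/J\le J^{-1/2}\le\beta_0$. Also
\[
\|w\|_\mu^2\ge\|g\|_\mu^2-\tfrac12Ja\,\E g\ge\tfrac12\|g\|_\mu^2\ge a_0^2.
\]
Put $\phi=\sqrt{\alpha\ln J}/60$. Since $\alpha\ln J\le1$, the \textsc{No} condition and \eqref{eq:gauss} show that every subset $S$ of the support of $w$ satisfies $\Pr[x\in S,\,y\notin S]\ge2\phi\mu(S)-\xi$. Integrating over the sets $\{w^2>u\}$ for $u\in[0,1]$ gives
\[
\tfrac12\E|w(x)^2-w(y)^2|\ge2\phi\|w\|_\mu^2-\xi\ge\phi\|w\|_\mu^2.
\]
By Cauchy--Schwarz, the left side is at most $\|w\|_\mu\,(\E(w(x)-w(y))^2)^{1/2}$. Therefore
\[
\E(g(x)-g(y))^2\ge\E(w(x)-w(y))^2\ge\phi^2\|w\|_\mu^2\ge\tfrac12\phi^2\|g\|_\mu^2.
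\]
The spectrum of $\bar G$ lies in $[0,1]$, so
\[
\|\bar Gg\|_\mu^2\le\ip g{\bar Gg}_\mu=\|g\|_\mu^2-\tfrac14\E(g(x)-g(y))^2\le e^{-\phi^2/8}\|g\|_\mu^2.
\]
Thus, while $J\ge J_0$, each step replaces $\ln J$ by at most $(1-\alpha/28800)\ln J$. If this went on for $t$ steps, we would reach $\ln J\le1$. So $J\le J_0$ after $t$ steps.
\end{proof}

\subsection{The Tensor of a Markov Chain}

Recall that $\calT$ is rooted at a leaf. So every edge other than $m$ has a parent edge, and this relation makes the edges of $\calT$ into the nodes of a tree $\mathcal L$.

Let $\Omega$ be a finite set, $\nu$ a distribution on it, and $H$ a Markov kernel on it. Draw labels $x=(x_1,\dots,x_m)$ as follows. First $x_m\sim\nu$. Then the children $f$ of each edge $e$ independently receive $x_f\sim H(x_e,\cdot)$. For a vertex $v$, let $x|_v$ be the tuple of labels on the edges at $v$, and index the mode of $v$ by such tuples. With $\mathbf e_i$ denoting standard basis vectors, define
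\begin{equation}\label{eq:tensor}
A=\sum_{x\in\Omega^m}\sqrt{\Pr[x]}\ \bigotimes_v\mathbf e_{x|_v}.
\end{equation}
Then $\|A\|=1$. We may pad the modes with zeros to give them equal dimensions. The next proof is unaffected by this.

\begin{lemma}\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] If $S\subseteq\Omega$ and $|S|\le k$, then $\OPT_k(A)^2\le1-\Pr[x_e\in S\text{ for all }e]$.
\item[(b)] If $\rk(B)\le r$, then there are $y_1,\dots,y_m:\Omega\to[0,1]$ with $\sum_ay_e(a)\le r$ for each $e$, such that $\|A-B\|^2\ge1-\E\prod_ey_e(x_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), keep only the terms of \eqref{eq:tensor} with $x\in S^m$. Given $x_e$, the labels on the two sides of $e$ are independent. So the kept terms with a given value of $x_e$ form a matrix of rank at most one at $e$. The kept tensor therefore has rank at most $|S|$, and its squared error is the stated quantity.

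For (b), let $e$ be an edge with lower endpoint $v$ and child edges $f_1,\dots,f_c$. For $a\in\Omega$, define a unit vector on the modes of $\calT_e$ recursively by
\[
\psi_{e,a}=\sum_{b_1,\dots,b_c}\Big(\prod_i\sqrt{H(a,b_i)}\Big)\,\mathbf e_{(a,b_1,\dots,b_c)}\otimes\psi_{f_1,b_1}\otimes\dots\otimes\psi_{f_c,b_c}.
\]
For $c=0$ this means $\psi_{e,a}=\mathbf e_a$. Then $A=\sum_a\sqrt{\nu(a)}\,\mathbf e_a\otimes\psi_{m,a}$.

Let $\Pi_e$ now be the orthogonal projection onto the column span of $B^{(e)}$, and put $g_e(a)=\|\Pi_e\psi_{e,a}\|^2$. The projection $\widehat\Pi_e=I\otimes\Pi_{f_1}\otimes\dots\otimes\Pi_{f_c}$ fixes $B$, so $\Pi_e\widehat\Pi_e=\Pi_e$. The vectors $\chi_a=\widehat\Pi_e\psi_{e,a}$ are mutually orthogonal, because they use disjoint sets of indices in the mode of $v$. For the same reason,
\[
\|\chi_a\|^2=\prod_i(Hg_{f_i})(a).
\]
Set $y_e(a)=\|\Pi_e\chi_a\|^2/\|\chi_a\|^2$, or $0$ if $\chi_a=0$. By orthogonality, $\sum_ay_e(a)\le\rank B^{(e)}\le r$. Moreover $g_e=y_e\prod_iHg_{f_i}$. Unrolling this recursion gives
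\[
\|\Pi_mA\|^2=\sum_a\nu(a)g_m(a)=\E\prod_ey_e(x_e).
\]
Finally, $\Pi_mB=B$ implies $\|A-B\|^2\ge1-\|\Pi_mA\|^2$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $a_0=\eps/J_0$. For every $\alpha$ allowed in Lemma~\ref{lem:smooth}, the corresponding $t$ satisfies $\alpha t\le28800\ln\ln(1/a_0)+1$. Since $1-\alpha\ge e^{-2\alpha}$, there is an absolute constant $C_1$ such that, for small $\eps$,
\begin{equation}\label{eq:kappa}
(1-\alpha)^{2t(m-1)}\ge\kappa:=\ln^{-C_1m}(1/\eps).
\end{equation}
Note that $\kappa$ does not depend on $\alpha$. Let $Q=\lfloor\kappa/(10\eps)\rfloor$, which is at least $2$ for small $\eps$. Next choose $\alpha\le1/\ln(1/a_0)$ so that the \textsc{Yes} case of Theorem~\ref{thm:rst} has $\Phi(S)\le2\alpha$. Take $\xi$ and $t$ from Lemma~\ref{lem:smooth}. All these parameters are constants.

Given an instance $G$ of Theorem~\ref{thm:rst}, draw labels $\bar x_e\in V$ along $\mathcal L$, with initial distribution $\mu$ and kernel $\bar G^{2t}$. Let $\Omega$ contain $\lceil Q|V|\mu(u)\rceil$ copies of each $u\in V$, and let $x_e$ be an independent uniformly random copy of $\bar x_e$. Then $x$ is a Markov chain on $\Omega$ of the form considered above. Let $A$ be its tensor \eqref{eq:tensor}. It has polynomially many entries, since $|\Omega|\le(Q+1)|V|$ and the tree is fixed. Set
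\[
k=2|V|,\qquad p=\eps^{1/m}/J_0,\qquad r=pQ|V|.
\]
Then, for a suitable absolute constant $C$,
\begin{equation}\label{eq:ratio}
\frac rk=\frac{pQ}2\ge\frac{\kappa}{40J_0\,\eps^{1-1/m}}\ge\frac1{\eps^{1-1/m}\ln^{Cq}(1/\eps)}.
\end{equation}

\paragraph{The \textsc{Yes} Case.}
Subdivide each link of $\mathcal L$ into $2t$ steps of $\bar G$. This gives a tree with $\ell=2t(m-1)$ links. Let $P$ be the law of all its labels, and $\mathcal E$ the event that they all lie in $S$. We bound $P(\mathcal E)$ by the entropy argument for Sidorenko's inequality on trees (see \cite{Sze14}). Recall that if a law $P'$ is supported on an event $\mathcal E$, then $\KL(P'\|P)\ge\ln(1/P(\mathcal E))$.

Let $\pi$ be the law of a stationary step of $\bar G$. It is symmetric, and $\pi(S\times S)\ge(1-\alpha)/Q$. Let $\pi'$ be $\pi$ conditioned on $S\times S$, and let $\mu'$ be its marginal. Let $P'$ be the Markov chain on the subdivided tree in which every link has law $\pi'$. Then $P'$ is supported on $\mathcal E$ and $\mu'$ is supported on $S$. By the chain rule,
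\[
\ln\frac1{P(\mathcal E)}\le\KL(P'\|P)=\ell\,\KL(\pi'\|\pi)-(\ell-1)\KL(\mu'\|\mu)\le\ell\ln\frac Q{1-\alpha}-(\ell-1)\ln Q.
\]
By \eqref{eq:kappa}, $P(\mathcal E)\ge(1-\alpha)^\ell/Q\ge\kappa/Q\ge10\eps$. The vertices of $S$ have at most $Q|V|\mu(S)+|V|=k$ copies in total. So Lemma~\ref{lem:chain}(a) gives
\[
\OPT_k(A)\le\sqrt{1-10\eps}\le1-5\eps.
\]

\paragraph{The \textsc{No} Case.}
Let $\rk(B)\le r$, and take the functions $y_e$ from Lemma~\ref{lem:chain}(b). Let $\bar y_e(u)$ be the average of $y_e$ over the copies of $u$. Then $\E\bar y_e\le r/(Q|V|)=p$ and $\E\prod_ey_e(x_e)=\E\prod_e\bar y_e(\bar x_e)$. We claim that every connected set $I$ of $h\ge1$ nodes of $\mathcal L$ satisfies
\[
\E\prod_{e\in I}\bar y_e(\bar x_e)\le\eps^{h/m}/J_0.
\]
For $h=1$ this is the bound $\E\bar y_e\le p$. For $h>1$, cut a link $(e_1,e_2)$ of $I$. This leaves connected parts $I_1\ni e_1$ and $I_2\ni e_2$ of sizes $h_1$ and $h_2$. Let $f_i(u)$ be the expectation of the product over $I_i$, given $\bar x_{e_i}=u$. Then $f_i$ takes values in $[0,1]$. By induction its mean is at most $a_i=\eps^{h_i/m}/J_0$, and $a_i\ge a_0$. The Markov property and Lemma~\ref{lem:smooth} give
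\[
\E\prod_{e\in I}\bar y_e(\bar x_e)=\ip{f_1}{\bar G^{2t}f_2}_\mu\le\|\bar G^tf_1\|_\mu\|\bar G^tf_2\|_\mu\le J_0a_1a_2=\eps^{h/m}/J_0.
\]
This proves the claim. Taking $h=m$ shows that $\|A-B\|\ge\sqrt{1-\eps}\ge1-\eps$.

\paragraph{Distinguishing the Cases.}
In polynomial time, compute a rational tensor $A'$ with $\|A-A'\|\le\eps$. Run the supposed algorithm on $A'$ and $k$. By \eqref{eq:ratio}, its output $B$ has rank at most $r$; we reject any output that does not. In the \textsc{Yes} case, with probability at least $2/3$,
\[
\|A'-B\|\le(1+\eps)(1-4\eps)<1-3\eps.
\]
In the \textsc{No} case, $\|A'-B\|\ge1-2\eps$ always. Computing $\|A'-B\|^2$ thus distinguishes the two cases of Theorem~\ref{thm:rst}, which would put NP in BPP.
\end{proof}

\section{Additional Related Work}\label{sec:related}

At output rank exactly $k$, successive SVDs give an $O(\sqrt q)$ approximation for trains and trees \cite{Ose11,Gra10}. Fahrbach and Ghadiri \cite{FG25} show that the corresponding analysis of the higher-order SVD is tight, and the approximability of tree networks is raised in \cite[Section 6.1]{ABB26}. Those works concern the approximation factor at the target rank, whereas we fix the factor at $1+\eps$ and ask for the rank.

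Bachmayr and Schneider \cite{BS15} combine soft thresholding of hierarchical tensors with fixed point iterations, in order to solve operator equations with controlled ranks. Algorithm~\ref{alg:descend} also places a shrinkage step inside an iteration, but it uses several ranks at once and aims at relative error. Telescoping over scales, with a separate budget for each difference, is an idea familiar from multilevel Monte Carlo \cite{Gil08}.

The network $\widetilde A$ in Lemma~\ref{lem:sketch} is the streaming approximation of Kressner, Vandereycken and Voorhaar \cite{KVV23}, which Bucci and Verzella \cite{BV24} extended to trees. Using Countsketch to reach $O(q\cdot\nnz(A))$ time for this problem is due to \cite{MWZ22}, and measuring a compression by its inner products with low rank tensors appears in \cite{CC26}. For sketches that are themselves Tensor Trains, and their use in rounding, see \cite{CDF26}.

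\end{document}
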